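# The Computational Price of Model Selection in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much computation a linear bandit algorithm needs in order to adapt to an unknown intrinsic dimension $d_\star$. The action set is fixed and is accessed through a linear optimization oracle. When $d_\star$ is known, one oracle call per round suffices for the minimax regret $d_\star\sqrt T$. When it is unknown, we determine the Pareto frontier for every budget of $Q\ge \mathrm{poly}(T)$ calls. If the regret allowed in dimension one is $B$, then the best regret in dimension $d_\star$ is, up to logarithmic factors,
$$\min\Big\{T,\ B+d_\star\sqrt T+\frac{d_\star^2\,T}{B\log Q}\Big\}.$$
Hence the rate $d_\star^2\sqrt T$ obtained by corralling is optimal for oracle-efficient algorithms. The obstruction is purely computational: the rate $d_\star\sqrt T$ is attainable without knowing $d_\star$, but only with exponentially many calls. We also determine the oracle-efficient frontier when the number of arms is bounded. Finally, we show that adaptive regret $d_\star^{3/2-\epsilon}\sqrt T$ is NP-hard to achieve on explicit action sets over which linear optimization is easy.

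## 1 INTRODUCTION

In supervised learning, choosing among nested hypothesis classes is about as easy as learning with the right one. One fits a predictor in each class and compares the predictors on held-out data. Both the statistical and the computational overhead are small.

Under bandit feedback the statistical overhead can be large. Foster et al. (2019) introduced the linear version of the problem, in which only the first $d_\star$ coordinates of the reward parameter are non-zero and $d_\star$ is unknown. The known guarantees fall into two groups.

1. **Small Action Sets.** When $\log K$ is negligible, where $K$ is the number of arms, the regret with known dimension is $\widetilde O(\sqrt{d_\star T})$. Zhu and Nowak (2022) prove that this rate cannot be attained adaptively. They identify the Pareto frontier $B+d_\star T/B$, where $B\ge\sqrt T$ is a free parameter.

2. **Large Action Sets.** For combinatorial or continuous action sets, the regret with known dimension is $\widetilde O(d_\star\sqrt T)$. Methods that combine base algorithms, in the spirit of Agarwal et al. (2017), give $\widetilde O(d_\star^2\sqrt T)$ (Pacchiano et al., 2020a,b; Cutkosky et al., 2020). The lower bound of Zhu and Nowak does not explain this loss, since at $B=\sqrt T$ it only forces regret $d_\star\sqrt T$.

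The second group includes the example that Zhu and Nowak use to motivate their expressive action sets, in which the arms are products described by subsets of features. Such a set is typically too large to list, and is accessed by maximizing linear functions over it. With known dimension this restriction costs nothing (Hazan et al., 2014; Gopalan, 2026). We show that with unknown dimension it accounts for the entire gap between $d_\star$ and $d_\star^2$. Among bounds of the form $f(d_\star)\sqrt T$, the optimal ones are as follows, up to logarithmic factors.

| | Polynomially many oracle calls | Unlimited oracle calls |
|---|---|---|
| $d_\star$ known (earlier work) | $d_\star\sqrt T$ | $d_\star\sqrt T$ |
| $d_\star$ unknown (this paper) | $d_\star^2\sqrt T$ | $d_\star\sqrt T$ |

The reason is geometric. Estimation error points in a random direction, so learning depends on a Gaussian width of the action set, which an oracle can evaluate. A test of a small model must detect a violation in every direction, so it depends on a radius of the action set, which an oracle can hide.

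### 1.1 Contribution and Outline

- In Section 3 we prove a lower bound that depends on the oracle budget $Q$. It exceeds the bound of Zhu and Nowak by the factor $\min\{d,\log K\}/\log(Qd)$, and it needs no complexity assumption.

- In Section 4 we match this bound over general action sets, for all $B$ and all $Q\ge\mathrm{poly}(T)$. The algorithm tests a small model using differences of mixtures of arms. It estimates directly the directions that such tests cover poorly.

- In Section 4.2 we match the bound for $K$ arms and polynomially many calls. The frontier of Zhu and Nowak is the case of negligible $\log K$.

- In Section 5 we leave the oracle model and show that a polynomial price remains unless $\mathrm{NP}=\mathrm{RP}$.

### 1.2 Other Related Work

**Pareto Frontiers in Bandits.** Statistical limits on adaptation are known for multi-armed bandits (Lattimore, 2015), continuum-armed bandits (Hadiji, 2019) and nested policy classes (Marinov and Zimmert, 2021). Our change of measure follows this line of work. The schedule of decreasing model sizes and the use of mixtures as arms come from Hadiji (2019) and Zhu and Nowak (2022). The idea that a model can be tested faster than it can be learned is central to Foster et al. (2019).

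**Exploration with an Oracle.** Awerbuch and Kleinberg (2008) construct exploration bases by increasing a determinant, as we do. Hazan et al. (2014) note that no efficient method is known for the John ellipsoid, and avoid it by covering most of the action set. Designs based on Gaussian width appear in Wagenmaker et al. (2021) and Maiti et al. (2026).

**Convex Geometry and Complexity.** Brieden et al. (1998) show that polynomially many oracle calls approximate the diameter of a convex body only to within a factor of order $\sqrt{d/\log d}$. We borrow from them the device of hiding a long vector behind a small ball. Our NP-hardness proof encodes a witness with a list-decodable code, following Kumar and Sivakumar (1999).

## 2 PROBLEM SETTING

The action set $\mathcal A$ is a compact subset of the unit ball of $\mathbb R^D$. The parameter $\theta_\star$ has norm at most one and vanishes outside its first $d_\star\ge1$ coordinates. In round $t\in[T]$ the learner plays $A_t\in\mathcal A$ and observes $\langle A_t,\theta_\star\rangle+\xi_t$, where $\xi_t$ is conditionally $1$-sub-Gaussian. With $a_\star$ an optimal arm, the expected regret is $R_T=\mathbb E\sum_{t\le T}\langle a_\star-A_t,\theta_\star\rangle$.

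The learner knows $T$ and $D$, but not $d_\star$. It has an oracle that maps $g\in\mathbb R^D$ to an element of $\arg\max_{a\in\mathcal A}\langle g,a\rangle$, with an arbitrary fixed rule for ties. A **$Q$-call algorithm** makes at most $Q$ calls in total and plays only arms that the oracle has returned. Its other computation is unrestricted.

For a given algorithm, let $\mathrm{Reg}_K(d)$ be the supremum of $R_T$ over all instances with $d_\star\le d$ and $|\mathcal A|\le K$. We write $\mathrm{Reg}(d)$ when $K=\infty$. Following Zhu and Nowak (2022), instances with $d_\star\le T^\alpha$ have *hardness level* at most $\alpha$. An action set is *expressive* if it is closed under truncation, that is, under setting all coordinates beyond some index to zero.

We write $a^{(d)}$ for the first $d$ coordinates of $a$, and pad vectors with zeros when needed. We set $\|x\|_W^2=x^\top Wx$ and $\iota=\log T$. The letters $c,C$ denote universal constants whose values may change, and $\widetilde O$ hides only powers of $\log T$.

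**Upper Bounds with Known Dimension.** If $d_\star$ is given, regret $O(d_\star\sqrt T)$ is attainable with one oracle call and $O(d_\star^2)$ arithmetic operations per round (Gopalan, 2026, Theorem 1).

**Lower Bounds with Known Dimension.** For $d\le\sqrt T$, every algorithm has $\mathrm{Reg}(d)\ge c\,d\sqrt T$ (Lattimore and Szepesvári, 2020, Theorem 24.2).

## 3 LOWER BOUND AND PARETO OPTIMALITY

Our hard action set contains a safe arm, a net of a small sphere, and one long arm in a random direction. The long arm is an oracle answer only for queries that are well correlated with it. A learner can find such a query by exhaustive search, which costs oracle calls. It can also learn about $\theta_\star$ from the short arms, which costs regret when the safe arm is optimal.

**Theorem 1.** *Let $4\le d\le T$ and $d^4\le K\le\infty$. If a $Q$-call algorithm satisfies $\mathrm{Reg}_K(1)\le B$, then*
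$$\mathrm{Reg}_K(d)\ \ge\ c\,\min\Big\{T,\ \frac{dT}{B}\,\max\Big\{1,\frac{\min\{d,\log K\}}{\log (Qd)}\Big\}\Big\}.$$
*The hard action sets are finite and expressive.*

**Interpretation of Theorem 1.** Take $K=\infty$ and $B=\widetilde O(\sqrt T)$. With polynomially many calls, the regret is $\widetilde\Omega(\min\{T,d^2\sqrt T\})$. It is nearly linear at $d=T^{1/4}$, although a known dimension can be handled up to $T^{1/2}$. To obtain regret $\widetilde O(d\sqrt T)$ at some $d\le T^{1/2-\epsilon}$, an algorithm needs $\exp(\widetilde\Omega(d))$ calls. The bound applies in particular to any master algorithm that sees $\mathcal A$ only through oracle-efficient base algorithms.

To compare algorithms, we add a computational parameter to the rate functions of Hadiji (2019) and Zhu and Nowak (2022).

**Definition 1.** An algorithm *achieves* a non-decreasing function $\vartheta:[0,1]\to[0,1]$ if $\mathrm{Reg}(T^\alpha)\le T^{\vartheta(\alpha)+o(1)}$ for every $\alpha$. It has *computation level* $\kappa$ if $\log Q\le T^{\kappa+o(1)}$. A function achieved at level $\kappa$ is *Pareto optimal at level $\kappa$* if no other function achieved at that level lies pointwise below it.

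**Theorem 2.** *Let $\kappa\in[0,1/2]$. If $\vartheta$ is achieved at level $\kappa$, then $\beta=\vartheta(0)\ge1/2$ and*
$$\vartheta(\alpha)\ \ge\ \vartheta_{\beta,\kappa}(\alpha):=\min\big\{1,\ \max\{\beta,\ \tfrac12+\alpha,\ 1+2\alpha-\beta-\kappa\}\big\}.$$

## 4 PARETO OPTIMALITY WITH CONTRASTS

Our algorithm runs in phases of increasing accuracy $\varepsilon_\ell=2^{-\ell}$ and decreasing dimension $d_\ell$. We first describe the objects that it uses. Let $\eta=T^{-2}$ be a numerical tolerance.

**Mixtures and Active Sets.** A *mixture* is a finitely supported distribution over arms returned by the oracle. We identify it with its mean, and play it by drawing an arm from it. Phase $j$ produces an estimate $\hat\theta_j$ and a mixture $x_j$. The active set in phase $\ell$ is
$$\mathcal C_\ell=\{x\in\operatorname{conv}\mathcal A:\ \langle\hat\theta_j,x\rangle\ge\langle\hat\theta_j,x_j\rangle-2\varepsilon_j\ \text{ for all }j<\ell\}.$$
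Let $\mathcal C_\ell^+$ be the same set with each inequality relaxed by $\eta$.

**Probes and Contrasts.** Fix a phase, and write $d=d_\ell$ and $\varepsilon=\varepsilon_\ell$. A *probe* is a vector $z=(x-x')^{(d)}$, stored together with mixtures $x,x'\in\mathcal C_\ell^+$. We *measure* it by playing $x$ and $x'$ and subtracting the two rewards. A *$k$-contrast* is a probe with $\|z^{(k)}\|\le\eta$. Every $k$-dimensional model gives a $k$-contrast a mean of almost zero. Contrasts therefore test the hypothesis $d_\star\le k$ without fitting a model.

> **Algorithm 1: Contrast Elimination**
>
> **Input:** horizon $T$, regret level $B\ge\sqrt T$, call budget $Q$.
>
> **Set** $\lambda_0=\frac12\log Q$ and $R(d)=B+d\sqrt T+d^2T/(\lambda_0B)$. Let $x_0$ be any arm returned by the oracle.
>
> **For** $\ell=1,2,\dots$, until time $T$:
>
> 1. Let $d=d_\ell$ be the largest integer in $[D]$ with $R(d)\le\varepsilon_\ell T$. Let $\lambda=\min\{\lambda_0,d\}$.
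> 2. For $k=1,2,4,\dots$, with last value $d$: run $\mathsf{Design}(k)$ to get a list $F$ of probes and a list $Z$ of $k$-contrasts, and leave this loop if $\mathsf{Test}(Z)$ accepts.
> 3. Measure each $a\in F$ a total of $n$ times, with average $\bar y_a$. Set
> $$\hat\theta_\ell=\arg\min_{\theta\in\mathbb R^d}\ \sum_{a\in F}(\bar y_a-\langle a,\theta\rangle)^2+\lambda\sum_{z\in Z}\langle z,\theta\rangle^2+\lambda\eta^2\|\theta\|^2 .$$
> 4. Compute a mixture $x_\ell\in\mathcal C_\ell^+$ with $\langle\hat\theta_\ell,x_\ell\rangle\ge\max_{x\in\mathcal C_\ell}\langle\hat\theta_\ell,x\rangle-\eta$.
>
> **Commit** to $x_{\ell-1}$ for all remaining rounds if $d_\ell$ does not exist, an optimization step fails, or the call budget runs out.

The optimization steps and the two subroutines are specified in Appendix B, and $n$ is given in Lemma 3.

The estimate in step 3 is $d$-dimensional even after a $k$-dimensional model has been accepted. An accepted model may be slightly wrong, and fitting it can amplify the error by $\sqrt k$ (Lattimore et al., 2020). Our penalty shrinks the directions that the contrasts have tested and leaves the others to be estimated. The main step of the analysis shows that these remaining directions are cheap to estimate.

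### 4.1 Analysis

Define the symmetric convex set and the seminorm
$$P=\{(x-x')^{(d)}:x,x'\in\mathcal C_\ell\},\qquad h(v)=\max_{a\in P}\langle a,v\rangle .$$
Call a phase *regular* if $d\ge d_\star$ and $a_\star$ satisfies every inequality defining $\mathcal C_\ell$ with slack at least $\eta$. The next three lemmas concern a regular phase. Their probabilities are conditional on the past.

**Lemma 1.** *$\mathsf{Design}(k)$ plays no arms and returns lists with $|F|,|Z|\le Cd\iota$. Let*
$$W=\eta^2I+\sum_{z\in Z}zz^\top+\frac1\lambda\sum_{a\in F}aa^\top,\qquad \tau^2=C_1(d+k\lambda\iota),$$
*where $C_1$ is a large universal constant. With probability at least $1-T^{-5}$,*
$$\mathbb E_{g\sim\mathcal N(0,W^{-1})}\,h(g)\le3\tau\qquad\text{and}\qquad\max_{a\in P}\|a\|_{W^{-1}}\le\tau/\sqrt\lambda.\tag{1}$$

**Lemma 2.** *Let $\gamma=\varepsilon\sqrt\lambda/(6\tau)$. $\mathsf{Test}(Z)$ uses $O(\iota^4|Z|/\gamma^2)$ rounds. With probability at least $1-T^{-5}$, it accepts if $k\ge d_\star$ and rejects if $\sum_{z\in Z}\langle z,\theta_\star\rangle^2>\gamma^2$.*

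**Lemma 3.** *Let $n=\lceil C\tau^2\iota/(\lambda\varepsilon^2)\rceil$. If (1) holds and $\sum_{z\in Z}\langle z,\theta_\star\rangle^2\le\gamma^2$, then $h(\hat\theta_\ell-\theta_\star)\le\varepsilon/2$ with probability at least $1-T^{-5}$.*

**The Learning Error.** While $d_\ell\ge d_\star$, the loop stops at some $k\le2d_\star$. The phase then lasts $\widetilde O((d_\star d+d^2/\lambda_0)/\varepsilon^2)$ rounds, each with regret $O(\varepsilon)$. The choice of $d_\ell$ makes the total $\widetilde O(d_\star\sqrt T+B)$.

**The Approximation Error.** Once $d_\ell<d_\star$, the estimates may be arbitrarily bad. By then every active mixture is within $O(R(d_\star)/T)$ of optimal, and the algorithm never leaves the active set.

**Theorem 3.** *There is a universal constant $C_0$ such that, for all $T\ge3$, $B\ge\sqrt T$ and $Q\ge T^{C_0}$, Algorithm 1 is a $Q$-call algorithm with*
$$\mathrm{Reg}(d)=O\Big(\log^8T\cdot\Big(B+d\sqrt T+\frac{d^2T}{B\log Q}\Big)\Big)\qquad\text{for all }d .$$

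Each term is necessary until the bound reaches $T$, by monotonicity of $\mathrm{Reg}$, the bound for known dimension, and Theorem 1, respectively. This gives the whole frontier.

**Theorem 4.** *Let $\kappa\in[0,1/2]$. The Pareto optimal rate functions at level $\kappa$ are exactly the functions $\vartheta_{\beta,\kappa}$ with $1/2\le\beta\le1-\kappa$ and $\beta<1$. Algorithm 1 achieves each of them.*

At $\kappa=0$ the frontier is $\min\{1,\max\{\beta,1+2\alpha-\beta\}\}$, which is the frontier of Zhu and Nowak with the hardness level doubled. At $\kappa=1/2$ it consists of a single function, the rate $\min\{1,\frac12+\alpha\}$ for known dimension.

### 4.2 Bounding the Number of Arms

With polynomially many calls the tests can be dropped, and the design can use a bound on $K$.

**Theorem 5.** *For all $T\ge3$, $B\ge\sqrt T$ and $3\le K\le\infty$, there is a $T^{C_0}$-call algorithm with*
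$$\mathrm{Reg}_K(d)=O\Big(\log^4T\cdot\Big(B+\frac{d\,\min\{d,\log K\}\,T}{B}\Big)\Big)\qquad\text{for all }d.$$

By Theorem 1, this is the oracle-efficient frontier whenever $K\ge d^4$. When $\log K$ is negligible, it attains the frontier of Zhu and Nowak without expressiveness, corralling, or a list of the arms.

## 5 HARDNESS WITHOUT AN ORACLE

An algorithm that sees a full description of $\mathcal A$ is not subject to Theorem 1. The next result shows that it still pays a polynomial price.

**Theorem 6.** *There is a family of finite expressive action sets $\mathcal A_{\varphi,q}\subset\mathbb Q^{q^2+1}$, indexed by a 3-CNF formula $\varphi$ and an integer $q$, with the following properties.*

1. *Linear optimization over $\mathcal A_{\varphi,q}$ is solvable exactly in time polynomial in $|\varphi|$, $q$ and the length of the query.*
2. *Suppose that a randomized algorithm receives $(\varphi,q,T)$, runs in time $\mathrm{poly}(|\varphi|,q,T)$, and achieves $\vartheta$ on this family. Unless $\mathrm{NP}=\mathrm{RP}$, every $\alpha\in(0,1]$ satisfies*
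$$\vartheta(\alpha)\ge\min\{1,\ 1+\tfrac32\alpha-\vartheta(0)\}.$$

On this family, regret $\widetilde O(d_\star\sqrt T)$ is attainable efficiently if $d_\star$ is known, and inefficiently if it is not. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm attains even $\widetilde O(d_\star^{3/2-\epsilon}\sqrt T)$ adaptively.

## 6 DISCUSSION

Over general fixed action sets, the price of adapting to the dimension is set by the available computation, and Theorems 1 and 3 determine it up to logarithmic factors. Our results are theoretical. We have not optimized the logarithms or the exponent $C_0$, and we make no claim about practical performance.

Two gaps remain. Theorem 6 has exponent $3/2$ where the oracle bound has exponent $2$, and we do not know whether the latter follows from a standard complexity assumption. We also do not determine the frontier when $K$ is bounded and $Q$ is superpolynomial at the same time. Our lower bounds apply to changing action sets as well, but our algorithms need a fixed one.

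## A OMITTED PROOFS FOR SECTION 3

### A.1 Short Arms Carry Little Information

Fix $r\le1/2$. Call an arm in $\mathbb R^{m+1}$ *short* if it equals $e_1$, or if it has first coordinate zero and norm at most $r$. In the constructions of Appendices A and C, rewards take values in $\{\pm1\}$, so the noise is $1$-sub-Gaussian.

**Lemma 4.** *Let $0<\Delta\le\min\{1/4,\ m/(32r^2B)\}$. Let $w$ be a random vector with $w_1=0$, $\|w\|\le1$ and $\mathbb E\,ww^\top\preceq I/m$. Put $\theta_0=\Delta e_1/2$ and $\theta_w=\theta_0+\Delta w$. Consider a policy that does not depend on $w$, plays only short arms, and may stop early. Suppose that under $\theta_0$ it plays arms other than $e_1$ at most $2B/\Delta$ times in expectation. Then the laws $\mathbb P_0,\mathbb P_w$ of its run under $\theta_0,\theta_w$ satisfy $\mathbb E_w\mathrm{TV}(\mathbb P_0,\mathbb P_w)\le1/4$.*

*Proof.* The KL divergence between $\pm1$ variables with means $\mu,\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. All means here lie in $[-1/2,1/2]$. By the chain rule,
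$$\mathbb E_w\mathrm{KL}(\mathbb P_0,\mathbb P_w)\le\frac43\Delta^2\,\mathbb E_0\sum_t\mathbb E_w\langle A_t,w\rangle^2\le\frac43\Delta^2\cdot\frac{r^2}m\cdot\frac{2B}\Delta\le\frac1{12}.$$
Pinsker's and Jensen's inequalities finish the proof. ∎

### A.2 Proof of Theorem 1

Theorem 1 of Zhu and Nowak (2022), applied with $\alpha'=0$, $T^\alpha=d$ and $\max\{B,d\}$ in place of $B$, gives $\mathrm{Reg}_K(d)\ge2^{-10}\min\{T,dT/B\}$. Its action set, with the zero arm added, is expressive and has at most $d$ arms.

Let $m=d-1$ and $s=\min\{m,\lfloor\log_5(K/(3d))\rfloor\}$. Since $K\ge d^4$, we have $s\ge c\min\{d,\log K\}$. If $s<64\log(4Qm)$, the bound just quoted proves the theorem. Otherwise set $r^2=16\log(4Qm)/s$, so that $r\le1/2$.

**The action sets.** Split coordinates $2,\dots,d$ into at most $2m/s$ blocks of size at most $s$. In each block take a $1/2$-net of the unit sphere with at most $5^s$ points, and scale it by $r$. Let $\mathcal A_0$ consist of $0$, $e_1$, and these points with all their truncations. All arms of $\mathcal A_0$ are short.

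Draw $u$ uniformly from $\{0\}\times\{\pm m^{-1/2}\}^m$. Let $\mathcal A_u$ be $\mathcal A_0$ together with $u$ and its truncations. Both sets are expressive and have at most $3d\,5^s\le K$ arms.

Fix an oracle for $\mathcal A_0$. Say that a query $g$ *exposes* $u$ if $\max_{\mathcal A_u}\langle g,\cdot\rangle>\max_{\mathcal A_0}\langle g,\cdot\rangle$. On all other queries, let the oracle for $\mathcal A_u$ agree with the one for $\mathcal A_0$.

**A fixed query rarely exposes $u$.** Let $\bar g$ be $g$ without its first coordinate. If $\bar g=0$, then $g$ exposes nothing. Otherwise some block carries a fraction $s/(2m)$ of $\|\bar g\|^2$, so
$$\max_{a\in\mathcal A_0}\langle g,a\rangle\ge\frac r2\sqrt{\frac s{2m}}\,\|\bar g\| .$$
By Hoeffding's inequality, each of the $m$ added arms exceeds this value with probability at most $e^{-r^2s/16}=1/(4Qm)$. Hence $g$ exposes $u$ with probability at most $1/(4Q)$.

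**Change of measure.** Let $\Delta=\min\{1/4,m/(32r^2B)\}$ and $w=u$. Run the algorithm with the oracle for $\mathcal A_0$, and let $E_u$ be the event that one of its queries exposes $u$. Under $\theta_0$ the run is independent of $u$, so $\mathbb E_u\mathbb P_0(E_u)\le1/4$.

The parameter $\theta_0$ has intrinsic dimension one, and under it each arm other than $e_1$ has gap $\Delta/2$. Lemma 4 therefore applies and gives $\mathbb E_u\mathbb P_u(E_u)\le1/2$. Fix $u$ with $\mathbb P_u(E_u)\le1/2$.

Under $\theta_u$, the runs on $\mathcal A_u$ and $\mathcal A_0$ coincide until the first exposing query. So with probability at least $1/2$, the run on $\mathcal A_u$ plays only short arms. These have mean at most $\Delta/2$, while $u$ has mean $\Delta$. Therefore
$$\mathrm{Reg}_K(d)\ge\frac{T\Delta}4=\min\Big\{\frac T{16},\ \frac{msT}{2048\,B\log(4Qm)}\Big\}.\qquad∎$$

### A.3 Proof of Theorem 2

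The lower bound for known dimension and monotonicity give $\vartheta(\alpha)\ge\max\{\beta,\min\{1,\frac12+\alpha\}\}$. In particular $\beta\ge1/2$, which settles $\alpha=0$.

For $\alpha>0$, apply Theorem 1 with $K=\infty$, $d=\lfloor T^\alpha\rfloor$ and $B=T^{\beta+\epsilon}$. Letting $T\to\infty$ and then $\epsilon\to0$ gives $\vartheta(\alpha)\ge\min\{1,1+2\alpha-\beta-\kappa\}$. ∎

## B OMITTED PROOFS FOR SECTION 4

We may assume that $T$ exceeds a universal constant. We use four facts about probes.

- Every probe has norm at most $2$.
- A linear combination of probes whose coefficients have absolute sum at most one is again a probe. This holds because $\mathcal C_\ell^+$ is convex.
- In a regular phase, a measurement of $z$ has mean $\langle z,\theta_\star\rangle$ and is conditionally sub-Gaussian with variance proxy $4$. Each of the two plays contributes $1$ for the draw of the arm and $1$ for the noise.
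- In a regular phase, every probe lies in $2P$. Indeed, $x\in\mathcal C_\ell^+$ implies $(x+a_\star)/2\in\mathcal C_\ell$.

### B.1 Optimization under Linear Constraints

**Lemma 5.** *Let $\mathcal X$ be $\operatorname{conv}\mathcal A$ or $(\operatorname{conv}\mathcal A)^2$, and let $v,b_1,\dots,b_p$ have norm at most $M$, where $M\ge1$. Suppose that the program $\max\{\langle v,x\rangle:x\in\mathcal X,\ \langle b_i,x\rangle\ge c_i\ \forall i\}$ is feasible, with value $\mathrm{OPT}$. Then $\mathrm{poly}(p,M,1/\eta)$ oracle calls produce a mixture, or pair of mixtures, $x$ with*
$$\langle v,x\rangle\ge\mathrm{OPT}-\eta,\qquad\sum_i(c_i-\langle b_i,x\rangle)_+^2\le\eta^2 .$$

*Proof.* Let $L=(3M+1)/\eta^2$ and $f(x)=\langle v,x\rangle-L\sum_i(c_i-\langle b_i,x\rangle)_+^2$. This function is concave, its gradient is $2LpM^2$-Lipschitz, and $\mathcal X$ has diameter at most $3$. After $j$ steps, the Frank–Wolfe method has error $O(LpM^2/j)$ (Jaggi, 2013, Theorem 1).

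We thus obtain $x$ with $f(x)\ge\max f-\eta\ge\mathrm{OPT}-\eta$. This gives the first claim. It also bounds the penalty term by $\langle v,x\rangle-\mathrm{OPT}+\eta\le3M+1$, which gives the second. ∎

All optimization steps use Lemma 5. A step *fails* if its output violates the second inequality. Besides $x_\ell$, the lemma yields for each $g\in\mathbb R^d$ a probe $a(g)$ and a $k$-contrast $z(g)$ with
$$\langle g,a(g)\rangle\ge h(g)-\eta,\qquad\langle g,z(g)\rangle\ge\max\{\langle g,z\rangle:z\in P,\ z^{(k)}=0\}-\eta.\tag{2}$$
In a regular phase all these programs are feasible, so no step fails.

### B.2 A Gaussian Inequality

The next lemma says that moving a Gaussian vector along a fixed $k$-dimensional subspace cannot reduce a seminorm by much. Its proof is a net argument of the kind used for Dvoretzky's theorem.

**Lemma 6.** *Let $g\sim\mathcal N(0,W^{-1})$, let $U$ be a $k$-dimensional subspace, and let $f$ be a seminorm with $f\le\rho\|\cdot\|_W$. Put $t=\rho\sqrt{2k\log17+2\log(2/\delta)}$. With probability at least $1-\delta$,*
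$$f(g)\le3\inf_{v\in U}f(g+v)+5t .$$

*Proof.* Let $\mu=\mathbb Ef(g)$. By Gaussian concentration, $f(g)\le\mu+t$ with probability at least $1-\delta/2$. If $\mu\le4t$, we are done.

Otherwise take a $\mu/4$-net of $\{v\in U:f(v)\le2\mu\}$ in the seminorm $f$, with at most $17^k$ points. For every $v$, symmetry and convexity give $\mathbb Ef(g+v)\ge\mu$. So with probability at least $1-\delta/2$, all net points satisfy $f(g+v)\ge\mu-t\ge3\mu/4$. It follows that $f(g+v)\ge\mu/2$ whenever $v\in U$ and $f(v)\le2\mu$.

If $f(v)>2\mu$, the same bound follows from $f(g)\le5\mu/4$ and the triangle inequality. Hence $f(g)\le5\mu/4\le3\inf_{v\in U}f(g+v)$. ∎

### B.3 Proof of Lemma 1

**The subroutine.** $\mathsf{Design}(k)$ maintains lists $F$, $Z$ and $F_0$, all initially empty. The matrix $W$ is defined as in the lemma, and
$$W_0=\eta^2I_k+\sum_{b\in F_0}b^{(k)}b^{(k)\top}.$$
A vector $g$, with $a=a(g)$ and $z=z(g)$, *triggers* the first of the following updates whose condition holds, if there is one.

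1. If $\|z\|_{W^{-1}}>1$, add $z$ to $Z$.
2. If $\|a\|_{W^{-1}}>\sqrt\lambda$, add $a$ to $F$.
3. If $\|a^{(k)}\|_{W_0^{-1}}>1$, add $a$ to $F_0$ and add $\lceil\lambda/k\rceil$ copies of $a$ to $F$.
4. If $\|z'\|_{W^{-1}}>1$, add $z'$ to $Z$, where
$$z'=\frac{a-\sum_{b\in F_0}w_bb}{1+\sqrt{|F_0|}},\qquad w_b=b^{(k)\top}W_0^{-1}a^{(k)}.$$

In each iteration the subroutine draws $\lceil Ce^\lambda\iota\rceil$ independent vectors from $\mathcal N(0,W^{-1})$. If one of them triggers an update, it performs that one update and starts a new iteration. Otherwise it returns $F$ and $Z$.

**Update 4 is valid.** When it is reached, $\|a^{(k)}\|_{W_0^{-1}}\le1$. Hence $\sum_bw_b^2\le1$ and $\sum_b|w_b|\le\sqrt{|F_0|}$, so $z'$ is a probe. The first $k$ coordinates of its numerator equal $\eta^2W_0^{-1}a^{(k)}$, which has norm at most $\eta$. So $z'$ is a $k$-contrast.

**Sizes.** Update 3 at least doubles $\det W_0$. If it occurs $n_0$ times, comparing determinant and trace gives $2^{n_0}\le(1+4n_0/(k\eta^2))^k$. Thus $|F_0|=n_0\le Ck\iota$.

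Each other update at least doubles $\det W$. If there are $n_1$ of them, then $2^{n_1}\le(1+4(n_1+2n_0)/(d\eta^2))^d$, so $n_1\le Cd\iota$. Since $k,\lambda\le d$, we get $|F|+|Z|\le n_1+n_0\lceil\lambda/k\rceil\le Cd\iota$.

**Stopping.** Suppose that at the start of an iteration, a fresh $g$ triggers an update with probability more than $e^{-\lambda}/30$. The subroutine then stops in that iteration with probability at most $T^{-10}$. By a union bound over iterations, with probability at least $1-T^{-5}$ the final state has trigger probability at most $e^{-\lambda}/30$. Fix such a state and draw a fresh $g\sim\mathcal N(0,W^{-1})$.

**Vectors that trigger nothing.** The copies added in update 3 ensure that $W\succeq k^{-1}\sum_{b\in F_0}bb^\top$. If $g$ triggers nothing, then $\sum_bw_b^2\le1$, and Cauchy–Schwarz gives $\|\sum_bw_bb\|_{W^{-1}}\le\sqrt k$. Since conditions 2 and 4 fail,
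$$\|a(g)\|_{W^{-1}}\le\rho:=\min\big\{\sqrt\lambda,\ 1+\sqrt{|F_0|}+\sqrt k\big\},\qquad\rho^2\le C\min\{\lambda,k\iota\}.$$
Define the seminorm $f(v)=\max\{\langle a,v\rangle:a\in P,\ \|a\|_{W^{-1}}\le\rho\}$. It satisfies $f\le h$ and $f\le\rho\|\cdot\|_W$. Since $a(g)/2\in P$, (2) gives
$$h(g)\le2f(g)+\eta.\tag{3}$$
Let $U$ be the span of the first $k$ coordinate vectors. By the minimax theorem, (2), and the failure of condition 1,
$$\inf_{v\in U}f(g+v)\le\inf_{v\in U}h(g+v)=\max_{z\in P,\ z^{(k)}=0}\langle g,z\rangle\le\|g\|_W+\eta.\tag{4}$$

**A tail bound.** Apply Lemma 6 with $\delta=e^{-\lambda}/30$. Its additive term satisfies $t^2\le C\rho^2(k+\lambda)\le Ck\lambda\iota$. Also, $\|g\|_W\le\sqrt d+\sqrt{2\lambda+8}\le C\sqrt d$ except with probability $e^{-\lambda}/30$. Combining these bounds with (3) and (4) gives
$$\mathbb P(h(g)>\tau)\le e^{-\lambda}/10.\tag{5}$$

**Radius and width.** Let $\sigma=\max_{a\in P}\|a\|_{W^{-1}}$, attained at $a$. Then $h(g)\ge|\langle a,g\rangle|$ and $\langle a,g\rangle\sim\mathcal N(0,\sigma^2)$. If $\sigma>\tau/\sqrt\lambda$, then since $\lambda\ge1$,
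$$\mathbb P(h(g)>\tau)\ge\mathbb P\big(|\mathcal N(0,1)|\ge\sqrt\lambda\big)\ge\frac{e^{-\lambda/2}}{\sqrt{2\pi\lambda}}\ge\frac{e^{-\lambda}}2 .$$
This contradicts (5), so $\sigma\le\tau/\sqrt\lambda$.

Finally, $h$ is $\sigma$-Lipschitz for $\|\cdot\|_W$, and by (5) the median of $h(g)$ is at most $\tau$. Gaussian concentration gives $\mathbb Eh(g)\le\tau+\sigma\sqrt{2\log2}\le3\tau$. ∎

### B.4 Proof of Lemma 2

The test uses Levin's work investment strategy (see Goldreich, 2014). If $Z$ is empty, it accepts. This is always the case when $k=d$, since every $d$-contrast has $\|z\|_{W^{-1}}\le1$.

Otherwise let $J=\lfloor\log_2|Z|\rfloor+1$ and $\gamma_j^2=\gamma^2/(J2^j)$. For each $j=0,\dots,J-1$, draw $\lceil C\iota|Z|/2^j\rceil$ uniformly random entries of $Z$, and measure each $\lceil C\iota/\gamma_j^2\rceil$ times. Reject if some average at some level $j$ exceeds $\gamma_j/2$ in absolute value.

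Since $\gamma\le1$, the number of rounds is $O(J^2\iota^2|Z|/\gamma^2)$, and $J=O(\iota)$. Except with probability $T^{-6}$, every average is within $\gamma_j/4$ of its mean.

We have $\tau^2/\lambda\le Cd\iota$ and $\varepsilon\ge d/\sqrt T$. Therefore $\gamma_j\ge c\,T^{-1/2}\iota^{-3/2}\ge4\eta$, and likewise $\gamma\ge4\eta$. If $k\ge d_\star$, every mean has absolute value at most $\eta\le\gamma_j/4$, and the test accepts.

For the other direction, let $\mu_1\ge\mu_2\ge\cdots$ be the sorted values of $|\langle z,\theta_\star\rangle|$. Then $\sum_i\mu_i^2\le\sum_{j<J}2^j\mu_{2^j}^2$. If the left side exceeds $\gamma^2$, some $j$ has $\mu_{2^j}\ge\gamma_j$. Except with probability $T^{-6}$, level $j$ draws one of the $2^j$ largest entries. Its average is at least $3\gamma_j/4$ in absolute value, and the test rejects. ∎

### B.5 Proof of Lemma 3

We use Talagrand's comparison inequality in the following form (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Suppose that $\mathbb Ee^{\langle v,Y\rangle}\le e^{\|v\|^2/2}$ for all $v$. Let $G$ be standard Gaussian, and let $S$ be a bounded set containing $0$. Then, with probability at least $1-2e^{-t^2}$,
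$$\sup_{a\in S}\langle a,Y\rangle\le C\Big(\mathbb E\sup_{a\in S}\langle a,G\rangle+t\sup_{a\in S}\|a\|\Big).$$

Let $H=\eta^2I+\sum_{z\in Z}zz^\top$. The normal equations give
$$\hat\theta_\ell-\theta_\star=\zeta-W^{-1}H\theta_\star,\qquad\zeta=(\lambda W)^{-1}\sum_{a\in F}(\bar y_a-\langle a,\theta_\star\rangle)\,a .$$
Since $H\preceq W$,
$$\|W^{-1}H\theta_\star\|_W^2\le\theta_\star^\top H\theta_\star\le\eta^2+\gamma^2\le2\gamma^2 .$$
The radius bound in (1) then gives $h(W^{-1}H\theta_\star)\le\sqrt2\,\gamma\tau/\sqrt\lambda\le\varepsilon/4$.

The list $F$ is fixed before it is measured, and $\sum_{a\in F}aa^\top\preceq\lambda W$. Hence, for all $v$,
$$\mathbb Ee^{\langle v,\zeta\rangle}\le\exp\Big(\frac2{n\lambda^2}\sum_{a\in F}(v^\top W^{-1}a)^2\Big)\le\exp\Big(\frac{2\|v\|_{W^{-1}}^2}{n\lambda}\Big).$$
Apply the comparison inequality to $Y=\frac12\sqrt{n\lambda}\,W^{1/2}\zeta$ and $S=W^{-1/2}P$. By (1), with probability at least $1-T^{-5}$, we get $h(\zeta)\le C\tau\sqrt{\iota/(n\lambda)}$. This is at most $\varepsilon/4$ when the constant in $n$ is large enough. ∎

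### B.6 Proof of Theorem 3

Let $\ell_\star\ge0$ be the number of phases with $d_\ell\ge d_\star$. These phases come first, and $\ell_\star\le\log_2T$. For the analysis, let them run to completion even beyond time $T$, which can only increase the regret.

Write $\operatorname{gap}(x)=\langle a_\star-x,\theta_\star\rangle$. The expected regret is the expected sum of the gaps of the mixtures played. Lemmas 1–3 are invoked $O(\iota^2)$ times, so the event that one of them fails in a regular phase contributes $O(1)$. We work outside this event.

**Oracle calls.** We have $\lambda\le d\le\sqrt T$ in every phase. Except with probability $T^{-2}$, all Gaussian samples in regular phases have $\|g\|_W\le T$, and all averages have $|\bar y_a|\le T$. We exclude this event too.

All inputs to Lemma 5 then have norm $\mathrm{poly}(T)$. So the regular phases use at most $e^{\lambda_0}T^C=\sqrt Q\,T^C$ calls. This is less than $Q$ if $C_0$ is large enough, and the algorithm does not commit in a regular phase.

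**Invariant.** We claim that for every $\ell\le\ell_\star+1$, the arm $a_\star$ satisfies the constraints of $\mathcal C_\ell$ with slack at least $\eta$, and $\operatorname{gap}(x)\le10\varepsilon_\ell$ for all $x\in\mathcal C_\ell^+$. For $\ell=1$ there are no constraints, and all gaps are at most $2$.

Assume the claim for some $\ell\le\ell_\star$, so that phase $\ell$ is regular. By Lemma 2, the loop ends at some $k\le2d_\star$, with a list $Z$ that satisfies the hypothesis of Lemma 3. Since differences of points of $\mathcal C_\ell^+$ lie in $2P$, Lemma 3 gives
$$|\langle\hat\theta_\ell-\theta_\star,x-x'\rangle|\le\varepsilon_\ell\qquad\text{for all }x,x'\in\mathcal C_\ell^+ .$$
Thus $\langle\hat\theta_\ell,a_\star-x_\ell\rangle\ge-\varepsilon_\ell$, so $a_\star$ satisfies the new constraint with slack at least $\varepsilon_\ell\ge\eta$. For $x\in\mathcal C_{\ell+1}^+$,
$$\operatorname{gap}(x)\le\langle\hat\theta_\ell,a_\star-x_\ell\rangle+\langle\hat\theta_\ell,x_\ell-x\rangle+\varepsilon_\ell\le\eta+(2\varepsilon_\ell+\eta)+\varepsilon_\ell\le10\varepsilon_{\ell+1}.$$
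This proves the claim.

**Phases $\ell\le\ell_\star$.** Each test, and the estimation step, lasts at most
$$C\iota^5\,\frac{d\,\tau^2}{\lambda\varepsilon^2}\ \le\ C\iota^6\,\frac{d^2/\lambda_0+d_\star d}{\varepsilon^2}$$
rounds. Here we used $k\le2d_\star$ and $d^2/\lambda\le d^2/\lambda_0+d$. Each round has gap at most $10\varepsilon$.

The condition $R(d)\le\varepsilon T$ gives $d^2/(\lambda_0\varepsilon)\le B$ and $d/\varepsilon\le\sqrt T$. Summing over $O(\iota)$ values of $k$ and $O(\iota)$ phases bounds the regret by $C\iota^8(B+d_\star\sqrt T)$.

**Later rounds.** The sets $\mathcal C_\ell^+$ are nested, and $x_{\ell-1}\in\mathcal C_\ell^+$. So every later mixture lies in $\mathcal C_{\ell_\star+1}^+$, whether or not the algorithm commits. By the definition of $\ell_\star$, we have $\varepsilon_{\ell_\star+1}T<R(d_\star)$. These rounds therefore contribute at most $10R(d_\star)$. ∎

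### B.7 Proof of Theorem 4

Theorem 3 with $B=T^\beta$ and $Q=\lceil T^{C_0}\exp(T^\kappa)\rceil$ shows that $\vartheta_{\beta,\kappa}$ is achieved at level $\kappa$.

Let $\beta$ be in the stated range, and suppose that some $\vartheta\le\vartheta_{\beta,\kappa}$ is achieved at level $\kappa$. Then $\beta'=\vartheta(0)\le\beta$. If $\beta'<\beta$, take $\alpha=(\beta'+\kappa)/2<1/2$. Theorem 2 gives $\vartheta(\alpha)=1$, whereas
$$\vartheta_{\beta,\kappa}(\alpha)=\max\{\beta,\ \tfrac12+\alpha,\ 1+\beta'-\beta\}<1 .$$
So $\beta'=\beta$, and Theorem 2 gives $\vartheta=\vartheta_{\beta,\kappa}$.

Conversely, every achieved $\vartheta$ lies above $\vartheta_{\vartheta(0),\kappa}$. If $\vartheta(0)=1$, it lies above every listed function. If $1-\kappa<\vartheta(0)<1$, it lies above $\vartheta_{1-\kappa,\kappa}=\min\{1,\max\{1-\kappa,\frac12+\alpha\}\}$. Thus every achieved function lies above a listed one. ∎

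### B.8 Proof of Theorem 5

Run Algorithm 1 with $Q=T^{C_0}$, $\lambda=1$ and $R(d)=B+d\min\{d,\log K\}T/B$. Omit the loop over $k$ and the test, keep $Z$ empty, and let $\mathsf{Design}$ use only update 2. Every phase now has $d\le T$ and $\varepsilon\ge T^{-1/2}$.

Compute $a(g)=(x-x')^{(d)}$ by applying Lemma 5 separately to $g$ and $-g$. Then re-optimize the weights of each mixture on its own support, subject to membership in $\mathcal C_\ell^+$. Apart from non-negativity, this linear program has one equality and $\ell-1$ inequalities. It therefore has an optimal solution supported on at most $\ell$ arms, and we use that solution. We get $\langle g,a(g)\rangle\ge h(g)-2\eta$, and $a(g)$ lies in one of at most $K^{2\ell}$ fixed subspaces of dimension at most $2\ell$.

Suppose that $g$ triggers no update, so that $\|a(g)\|_{W^{-1}}\le1$. Then $\langle g,a(g)\rangle$ is at most the norm of the projection of the standard Gaussian vector $W^{1/2}g$ onto $W^{-1/2}E$, for one of these subspaces $E$. By Gaussian concentration and a union bound, except with probability $2e^{-5}$, all these norms are at most
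$$\min\big\{\sqrt d+\sqrt{10},\ \ \sqrt{2\ell}+\sqrt{4\ell\log K+10}\big\}.$$
Since $2e^{-5}+e^{-1}/30\le e^{-1}/10$, inequality (5) holds with $\tau^2=C\min\{d,\iota\log K\}$. Then (1) follows as before.

In the proof of Lemma 3 the bias is now at most $\tau\eta\le\varepsilon/4$, so its conclusion still holds. A regular phase lasts $2n|F|\le C\iota^3d\min\{d,\log K\}/\varepsilon^2$ rounds and has regret at most $C\iota^3B$. The rest of Appendix B.6 is unchanged. ∎

## C OMITTED PROOFS FOR SECTION 5

We use the weighted list-decoding theorem of Guruswami and Sudan (1999). Given $k\ge1$ and non-negative integer weights $\omega(x,y)$ on $\mathbb F_q^2$, one can list all polynomials $p$ of degree at most $k$ with $\sum_x\omega(x,p(x))>\sqrt k\,\|\omega\|_2$. The running time is polynomial in $q$ and $\|\omega\|_1$.

### C.1 The Action Sets

Let $\varphi$ have $N$ variables and let $q$ be a power of $4$. Put $k=N+1$, $m=q^2$ and $J=\log_2q$. Let $r$ be the power of two with
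$$12(J+1)k/q\le r^2<48(J+1)k/q .$$
The family contains the pairs $(\varphi,q)$ for which $r\le1/2$.

Index coordinates $2,\dots,m+1$ by $\mathbb F_q^2$. Call a polynomial *valid* if it has the form $p(x)=c_0+c_1x+\sum_{i=1}^Ns_ix^{i+1}$, where $c_0,c_1\in\mathbb F_q$ and $s\in\{0,1\}^N$ satisfies $\varphi$. The set $\mathcal A_{\varphi,q}$ consists of:

- the arm $e_1$;
- the arms $r2^{-j}\mathbf 1_S$, for $0\le j\le J$ and $S\subseteq\mathbb F_q^2$ with $|S|\le4^j$;
- the arms $u_p=q^{-1/2}\sum_xe_{(x,p(x))}$ and their truncations, for all valid $p$.

This set is finite, rational and expressive. Arms of the first two types are short in the sense of Appendix A.1. Any arm that is not short shows more than $r^2q>k$ values of a valid polynomial. Interpolation then recovers a satisfying assignment.

### C.2 Proof of Theorem 6, Part 1

Given $g$, let $g_+$ be the positive part of its last $m$ coordinates. If $g_+=0$, then $0$ or $e_1$ is optimal. Otherwise find the best arm of the second type by sorting, and let $r\nu$ be its value.

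For $4^j\le i<4^{j+1}$, the $i$-th largest entry of $g_+$ is at most $2^{-j}\nu$. Hence $\|g_+\|^2\le3(J+1)\nu^2$, and so $r\nu\ge2\sqrt{k/q}\,\|g_+\|$. An arm of the third type can do better only if its polynomial satisfies
$$\sum_xg_+(x,p(x))>2\sqrt k\,\|g_+\| .$$
Scale $g_+$ so that its largest entry is $q$, and let $\omega=\lfloor g_+\rfloor$. Since $\|g_+\|\ge q$, any such $p$ has
$$\sum_x\omega(x,p(x))>2\sqrt k\,\|g_+\|-q\ge\sqrt k\,\|\omega\| .$$
List decoding finds all these polynomials in time $\mathrm{poly}(q)$. We keep the valid ones and compare their arms with $e_1$ and with the best arm of the second type. ∎

### C.3 Proof of Theorem 6, Part 2

Suppose that the inequality fails at some $\alpha$. After decreasing $\alpha$ slightly, we may assume that it is rational. Choose a rational $\beta>\vartheta(0)$ and an integer $j\ge2$ such that
$$\vartheta(\alpha)<\chi:=\min\{1,\ 1+\tfrac32\alpha-\beta-\alpha/j\}.$$

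**The reduction.** Given $\varphi$ with $N$ large, let $q$ be the least power of $4$ with $q\ge N^j$. Then $r\le1/2$. Set $T=\lceil(m+1)^{1/\alpha}\rceil$ and $B=T^\beta$. Let $\Delta$ be the largest power of two that is at most $\min\{1/4,m/(32r^2B)\}$. Since $q=\Theta(T^{\alpha/2})$ and $m/r^2\ge c\,q^{3-1/j}/\log q$, we have $T\Delta\ge c\,T^\chi$.

Simulate the algorithm on $\mathcal A_{\varphi,q}$ with parameter $\theta_0=\Delta e_1/2$. As soon as it selects an arm that is not short, stop, decode an assignment, and accept if it satisfies $\varphi$. In all other cases reject. This procedure runs in polynomial time and never accepts an unsatisfiable formula. It remains to show that it accepts a satisfiable formula with probability at least $1/4$.

**The alternative instances.** Fix a satisfying assignment and draw $c_0,c_1$ uniformly. Let $p$ be the resulting polynomial, and put $w=u_p-\mathbb Eu_p$. The values $p(x)$ are uniform and pairwise independent. Hence $\|w\|^2=\langle u_p,w\rangle=1-1/q$, and for every vector $v$,
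$$\mathbb E\langle v,w\rangle^2=\frac1q\sum_x\operatorname{Var}\big(v_{(x,p(x))}\big)\le\frac{\|v\|^2}m .$$
For large $N$ the regret under $\theta_0$ is at most $B$, and every arm other than $e_1$ has gap $\Delta/2$. So Lemma 4 applies to the stopped algorithm.

Suppose that it stops with probability less than $1/4$ under $\theta_0$. Then for some $w$ it stops with probability at most $1/2$ under $\theta_w$. Under $\theta_w$, short arms have mean at most $\Delta/2$, and $u_p$ has mean at least $3\Delta/4$. The regret of the original algorithm is therefore at least $T\Delta/8\ge c\,T^\chi$.

This instance has $d_\star\le m+1\le T^\alpha$. For large $N$, this contradicts $\vartheta(\alpha)<\chi$. So the procedure accepts every large satisfiable formula with probability at least $1/4$, and $\mathrm{NP}=\mathrm{RP}$. ∎
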